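# The Round Complexity of Wasserstein Barycenters over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ agents in a network of diameter $D$ holds a histogram on $n\ge\varepsilon^{-2}$ points, and each link carries $Bn$ bits per round. We show that computing an $\varepsilon$-optimal Wasserstein barycenter takes
$$\widetilde\Theta\Big(D+\min\Big\{\frac mB,\ \Big(\frac{D^2}{B\varepsilon^2}\Big)^{1/3}\Big\}\Big)$$
rounds in the worst case. The lower bound is tight in all four parameters simultaneously. It holds for squared Euclidean costs and for every randomized protocol, whatever its messages contain. It follows from a theorem about two parties who apply an interleaved product of random orthogonal matrices to a vector. Up to logarithmic factors, they must either use one round per matrix or reveal as many bits as the matrices have entries.

## I. Introduction

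The Wasserstein barycenter (WB) of a family of probability distributions minimizes the average optimal transport cost to the family [2], [3]. It retains geometric features that the Euclidean mean blurs. A network can compute the Euclidean mean in one pass over a spanning tree. We ask how much more communication the barycenter requires.

Uribe, Dvinskikh, Dvurechensky, Gasnikov and Nedić [1] computed the WB over a network with an accelerated dual method. Later work treated continuous measures [4] and quantized messages [6], and gave a bound of $\widetilde O(\sqrt n/\varepsilon)$ rounds times a network factor [5]. Using area convexity [8], Dvinskikh and Tiapkin [7] removed the factor $\sqrt n$. Run over a spanning tree, their method takes $\widetilde O(D/\varepsilon)$ rounds.

The evidence that such rates are optimal comes from lower bounds for general convex functions and for algorithms obeying a linear span restriction [9], [10]. Those bounds do not settle the WB problem, where an entire local objective is described by one histogram that can be forwarded. Unrestricted lower bounds are known for the memory and bit complexity of regression [11], [12], and for the round complexity of discrete pointer chasing [13], [14]. They do not determine how latency, bandwidth and accuracy interact here.

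We determine this interaction up to logarithmic factors. The main contribution is the lower bound, which places no restriction on the algorithm. With histogram-sized messages and many agents, it shows that $\widetilde\Omega((D/\varepsilon)^{2/3})$ rounds are necessary. In particular, the costs of distance and of accuracy cannot be made additive.

The difficulty is that partial knowledge of a matrix gives partial knowledge of its action on every vector. The usual pointer chasing invariant, that the next pointer is almost unknown, is therefore false. We measure progress instead by the von Neumann entropy of posterior second-moment matrices. The proof borrows the conditioning used in direct sum theorems [15] and the log-determinant potential of online learning [21].

We also give a matching algorithm, built from known ideas. It uses the regularizer of [7], [8], variance reduction [17], [18], and the sample reuse of Jin, Karmarkar, Sidford and Wang [16], implemented by random rounding as in [19].

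Section II defines the problem. Section III proves the theorem on matrix products, derives the WB lower bound, and gives the algorithm and the main theorem. Section IV discusses what remains open.

**Notation:** $S_1(n)$ is the probability simplex and $O(d)$ is the orthogonal group. $P_F$ is the orthogonal projection onto a subspace $F$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Products and functions of vectors are entrywise. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde hides powers of $\log(mn/\varepsilon)$.

## II. Problem Statement

### A. Optimal Transport

Fix a cost matrix $M\in[0,1]^{n\times n}$. For $p,q\in S_1(n)$, let
$$\mathcal W_q(p)=\min\{\langle M,X\rangle: X\ge0,\ X\mathbf 1=p,\ X^\top\mathbf 1=q\}.$$
An optimal dual potential can be chosen with oscillation at most one, so
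$$\mathcal W_q(p)=\max_{y\in[0,1]^n}\{\langle p,y\rangle-\mathcal W_q^*(y)\},\qquad \mathcal W_q^*(y)=\sum_bq_b\max_a(y_a-M_{ab}).\tag{1}$$
We call $M$ *squared Euclidean* if its entries are the squared distances between $n$ points of a Euclidean space. Repeated points are allowed.

### B. Computation of a Barycenter over a Network

Agent $i$ holds $q_i\in S_1(n)$. An *$\varepsilon$-barycenter* is a point $p\in S_1(n)$ with
$$f(p)\le\min f+\varepsilon,\qquad f=\frac1m\sum_{i=1}^m\mathcal W_{q_i}.$$

The agents are the nodes of a connected undirected graph. They know the graph and $M$, share randomness, and may compute without limit. In each synchronous round, each edge carries $Bn$ bits in each direction, where $B\ge1$ is an integer. On every input, with probability at least $2/3$, all agents must output an $\varepsilon$-barycenter.

Let $N^*(m,D,B,n,\varepsilon)$ be the least number of rounds that suffices for every cost matrix and every graph with $m$ nodes and diameter $D$.

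## III. Algorithm and Results

### A. Rounds and Information for Products of Orthogonal Matrices

Alice holds $\mathbf U=(U_1,\dots,U_T)$ and Bob holds $\mathbf V=(V_1,\dots,V_T)$. These matrices are independent and Haar distributed on $O(d)$. For a public unit vector $x_0$, set
$$x_t=V_tU_tx_{t-1}.$$
In each of $R$ exchanges, Alice sends a message and then Bob does. Both may use private randomness. Let $\Pi_r$ be the transcript after $r$ exchanges, and put $L=\log_2(2dT)$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge2$ and $d\ge L^2/c_0$. If Alice outputs $\hat x$ with $\mathbb P(\|\hat x-x_T\|\le0.1)\ge0.6$, then*
$$R\ge\frac{c_0T}{L^4}\qquad\text{or}\qquad I(\mathbf U,\mathbf V;\Pi_R)\ge\frac{c_0Td^2}{L^4}.$$

We use two standard facts. First, let $k\ge3$. On either component of $O(k)$, a function that is 1-Lipschitz in the Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-ckt^2}$ [20, Theorem 5.17]. In particular, for Haar $g\in O(k)$ and fixed $Y$,
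$$\mathbb P(|\operatorname{tr}gY|\ge t)\le2\exp(-ckt^2/\|Y\|_{\rm F}^2).\tag{2}$$
Second, for probability measures $P,Q$ and any event $\mathcal A$, data processing gives
$$\mathrm{KL}(P\|Q)\ge P(\mathcal A)\ln(1/Q(\mathcal A))-\ln2.\tag{3}$$

The next lemma says that a rich family of low-rank conjugation equations has very few approximate solutions.

**Lemma 1.** *Let $d\ge CL^2$. Let $\nu$ be a finite measure on triples $(W,H,H')$, where $W\in O(d)$, $|\operatorname{tr}W|\le d/10$, the matrices $H,H'$ are symmetric, and $\operatorname{rank}H\le d/100$. Define*
$$S=\int H^2\,d\nu,\qquad\Phi(u)=\int\|WuHu^\top W^\top-uH'u^\top\|_{\rm F}^2\,d\nu .$$
*If $\operatorname{tr}S\le T$ and $\ln\det(I+dS)\ge d/5000$, then the set $\mathcal S=\{u\in O(d):\Phi(u)\le c/L^2\}$ has Haar measure at most $\exp(-cd^2/L^2)$.*

*Proof.* **Choosing a scale.** Put $\theta=1/(20000L^2)$ and $s_j=2^j/d$ for $0\le j\le\lceil\log_2dT\rceil$. Call $j$ *rich* if the eigenvalues of $S$ not exceeding $s_j$ sum to at least $\theta ds_j$. If $j\ge1$ is not rich, at most $2\theta d$ eigenvalues lie in $(s_{j-1},s_j]$. If no index were rich, we would have
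$$\ln\det(I+dS)\le\theta d+2\theta dL^2<d/5000.$$
Take the largest rich $j$ and put $s=s_j$. Let $E$ be the spectral subspace of $S$ for $[0,s]$. Then
$$d_E:=\dim E\ge0.9d,\qquad \operatorname{tr}P_ES\ge\theta ds,\qquad s\ge1/d.$$

**A random subspace.** Fix $u\in O(d)$. Let $F$ be a uniformly random subspace of $E$ of dimension $k=\lfloor c_1d\rfloor$, where $c_1\le1/100$ is a small constant. For each triple put
$$\tilde W=u^\top Wu,\qquad F'=\tilde W^\top F,\qquad Q=P_{(F+F')^\perp}.$$
Call the triple *transversal* if $\|P_F\tilde WP_F\|\le1/2$.

Each triple is transversal with probability at least $1-e^{-cd}$. To see this, write $F=gF_0$ with $g$ a random rotation of $E$. For unit $a,b\in F_0$, the function $\langle ga,\tilde Wgb\rangle$ is 2-Lipschitz in $g$. Its mean is $\langle a,b\rangle\operatorname{tr}(P_E\tilde W)/d_E$, and $|\operatorname{tr}(P_E\tilde W)|/d_E\le1/4$. Concentration and a union bound over pairs from a $1/4$-net of size $9^k$ prove the claim.

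For a transversal triple, all principal angles between $F$ and $F'$ have cosine at most $1/2$. Hence $P_{F+F'}\preceq2(P_F+P_{F'})$, and
$$\|P_FHQ\|_{\rm F}^2\ge\|P_FH\|_{\rm F}^2-2\|P_FHP_F\|_{\rm F}^2-2\|P_FH\tilde W^\top P_F\|_{\rm F}^2.\tag{4}$$
The first term on the right has mean $(k/d_E)\|P_EH\|_{\rm F}^2$.

For the other two terms, let $A$ be an operator on $E$ of rank at most $d/100$. For a random orthonormal pair $a,b$ in $E$,
$$\mathbb E\langle a,Ab\rangle^2\le\frac{\|A\|_{\rm F}^2}{d_E(d_E-1)},\qquad \mathbb E\langle a,Aa\rangle^2\le\frac{(\operatorname{tr}A)^2+2\|A\|_{\rm F}^2}{d_E^2}.$$
Since $(\operatorname{tr}A)^2\le(d/100)\|A\|_{\rm F}^2$, we get $\mathbb E\|P_FAP_F\|_{\rm F}^2\le k\|A\|_{\rm F}^2/(16d_E)$. Apply this to $P_EHP_E$ and $P_EH\tilde W^\top P_E$. By (4), the matrix
$$Y=\int_{\text{transversal}}P_FHQHP_F\,d\nu$$
satisfies
$$\mathbb E\operatorname{tr}Y\ge\Big(\frac{3k}{4d_E}-e^{-cd}\Big)\operatorname{tr}P_ES\ge\frac{\theta ks}2 .$$
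Also $0\preceq Y\preceq sP_F$. Thus, with probability at least $\theta/4$, the subspace $F$ is *good for $u$*, meaning that $\operatorname{tr}Y\ge\theta ks/4$.

**Rotating within the subspace.** Suppose that $u\in\mathcal S$ and that $F$ is good for $u$. Let $g\in O(F)$, extended by the identity, satisfy $ug\in\mathcal S$. Write $\Delta(H)=gHg^\top-H$. Subtracting the matrices in $\Phi(u)$ and $\Phi(ug)$ gives
$$\int\|\Delta(H)-\tilde W^\top\Delta(H')\tilde W\|_{\rm F}^2\,d\nu\le2\Phi(u)+2\Phi(ug).$$
Multiply the matrix in the integrand by $P_{F'^\perp}$ on the left and by $Q$ on the right. The $H'$ term vanishes, because $P_{F^\perp}\Delta(H')P_{F^\perp}=0$. What remains is $P_{F'^\perp}(g-I)HQ$.

The range of $g-I$ lies in $F$. For transversal triples, $P_{F'^\perp}$ retains at least $3/4$ of the squared norm of each vector in $F$. Therefore
$$\tfrac32(\operatorname{tr}Y-\operatorname{tr}gY)\le2\Phi(u)+2\Phi(ug).$$
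We have $\operatorname{tr}Y\ge\theta k/(4d)$. If the constant defining $\mathcal S$ is small enough, it follows that $\operatorname{tr}gY\ge\frac12\operatorname{tr}Y$. By (2) and $\|Y\|_{\rm F}^2\le s\operatorname{tr}Y$, such $g$ have measure at most $2e^{-c\theta k^2}$.

Consequently, in each coset of $O(F)$, the points of $\mathcal S$ for which $F$ is good have measure at most $2e^{-c\theta k^2}$. Averaging over cosets and over $F$ bounds the measure of $\mathcal S$ by $(8/\theta)e^{-c\theta k^2}$. This proves the lemma. ∎

*Proof of Theorem 1.* Suppose that both conclusions fail. In particular, $R\le T$.

**Step 1: selecting one position.** Define
$$\Sigma_{t,r}=\mathbb E[x_tx_t^\top\mid\mathbf U,V_{>t},\Pi_r],\qquad h_{t,r}=-\mathbb E\operatorname{tr}\Sigma_{t,r}\ln\Sigma_{t,r}\in[0,\ln d].$$
The matrix $\Sigma_{t,r}$ is the conditional expectation of $\rho_{t,r}=V_tU_t\Sigma_{t-1,r}U_t^\top V_t^\top$ given $(\mathbf U,V_{>t},\Pi_r)$. Hence
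$$b_{t,r}:=h_{t,r}-h_{t-1,r}=\mathbb E\operatorname{tr}\rho_{t,r}(\ln\rho_{t,r}-\ln\Sigma_{t,r}).$$

Let $\psi(\lambda)=(\sqrt\lambda-10/\sqrt d)_+$. For nonnegative scalars,
$$\lambda\ln(\lambda/\lambda')-\lambda+\lambda'\ge(\sqrt\lambda-\sqrt{\lambda'})^2\ge(\psi(\lambda)-\psi(\lambda'))^2.$$
Sum this over pairs of eigenvalues of $\rho_{t,r}$ and $\Sigma_{t,r}$, weighted by the squared inner products of their eigenvectors. This gives
$$b_{t,r}\ge\mathbb E\|\psi(\rho_{t,r})-\psi(\Sigma_{t,r})\|_{\rm F}^2.\tag{5}$$
Telescoping in $t$ shows that $\sum_{t=1}^T\sum_{r=1}^Rb_{t,r}\le R\ln d$.

By independence and the chain rule, both $\sum_tI(U_t;\Pi_R\mid U_{<t},V_{>t})$ and $\sum_tI(V_t;\Pi_R\mid U_{<t},V_{>t})$ are at most $I(\mathbf U,\mathbf V;\Pi_R)$. By Markov's inequality we can fix $t\ge2$ such that
$$\sum_rb_{t,r}\le\frac{8c_0}{L^3},\qquad I(U;\mathcal F_R)\le\frac{8c_0d^2}{L^4},\qquad I(V;\mathcal F_R)\le\frac{8c_0d^2}{L^4}.\tag{6}$$
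Here $U=U_t$, $V=V_t$, and $\mathcal F_r$ is generated by $(U_{<t},V_{>t},\Pi_r)$. Let $\mathcal F_r^-$ be generated by $\mathcal F_{r-1}$ and Alice's $r$-th message.

A transcript restricts the players' data to a product set. Their data, including private randomness, are therefore independent given $\mathcal F_r$ or $\mathcal F_r^-$. Given $\mathcal F_0$, the vector $y=x_{t-1}$ is a function of Bob's data. Thus
$$\Sigma_r:=\Sigma_{t-1,r}=\mathbb E[yy^\top\mid\mathcal F_r,V],$$
and further conditioning on Alice's data does not change this matrix.

Put $H_r=\psi(\Sigma_r)$. Then $\operatorname{rank}H_r\le d/100$ and $\operatorname{tr}H_r^2\le1$. Since $t\ge2$, we have $\Sigma_0=I/d$ and $H_0=0$. Moreover,
$$\Sigma_r\preceq2H_r^2+2\min(\Sigma_r,100/d),\tag{7}$$
where the minimum is applied to eigenvalues.

Draw $(V_r',H_r')$ from the law of $(V,H_r)$ given $\mathcal F_r$, conditionally independently of everything else. Put $W_r=V_r'^\top V$. Let $\nu_r$ be the law of $(W_r,H_r,H_r')$ given $\mathcal F_r^-$, restricted to $|\operatorname{tr}W_r|\le d/10$. This law averages over Bob's possible $r$-th messages. Define
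$$S_r=\sum_{j=1}^r\int H^2\,d\nu_j,$$
and let $\Phi$ be the function of Lemma 1 for $\nu=\sum_r\nu_r$. The matrix $S_r$ is $\mathcal F_r^-$-measurable, and $\Phi$ is determined by $\mathcal F_R$.

Inequality (5) holds for both $(V,H_r)$ and $(V_r',H_r')$, with the same matrix $\Sigma_{t,r}$. Also, $U$ is independent of $(W_r,H_r,H_r')$ given $\mathcal F_r^-$. The triangle inequality therefore gives
$$\mathbb E\,\Phi(U)\le4\sum_rb_{t,r}\le32c_0/L^3.\tag{8}$$

**Step 2: learning $y$ makes $S_R$ large in many directions.** The divergence of the law of $V$ given $\mathcal F_r$ from Haar measure is a nonnegative submartingale. Let $\mathcal E_r$ be the event that it stays below $c_2d^2$ through time $r$.

For a small absolute constant $c_2$, inequalities (2) and (3) show that on $\mathcal E_r$,
$$\mathbb P(|\operatorname{tr}W_r|\le d/10\mid\mathcal F_r,V)\ge\tfrac12.$$
Hence
$$S_r-S_{r-1}\succeq\tfrac12\mathbb E[1_{\mathcal E_r}H_r^2\mid\mathcal F_r^-].\tag{9}$$
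For small $c_0$, Doob's inequality and (6) give $\mathbb P(\mathcal E_R)\ge0.95$.

Put $\Theta_r=I-(I+dS_r)^{-1}$ for $r\le R$, and $\Theta_{R+1}=I$. These matrices increase from $\Theta_0=0$. Since $\|y\|=1$, and $\Theta_{r+1}$ is determined by $\mathcal F_r$ and Alice's data,
$$0.95\le\sum_{r=0}^R\mathbb E\big[1_{\mathcal E_r}\,y^\top(\Theta_{r+1}-\Theta_r)y\big]=\sum_{r=0}^R\mathbb E\big[1_{\mathcal E_r}\operatorname{tr}\Sigma_r(\Theta_{r+1}-\Theta_r)\big].\tag{10}$$

Insert (7), and write $\mathcal D=\ln\det(I+dS_R)$. We bound three contributions.

- For the $H_r^2$ terms, use $\Theta_{r+1}-\Theta_r\preceq(I+dS_r)^{-1}$, inequality (9), and concavity of $\ln\det$. They contribute at most
$$4\,\mathbb E\sum_{r=1}^R\operatorname{tr}\big[(S_r-S_{r-1})(I+dS_r)^{-1}\big]\le\frac4d\,\mathbb E\mathcal D.$$
- The remaining terms with $r<R$ contribute at most $(200/d)\,\mathbb E\operatorname{tr}\Theta_R\le(200/d)\,\mathbb E\mathcal D$.
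- The last term contributes at most $200/d+2\,\mathbb E(1-\|\Sigma_R\|)$.

To bound the last expectation, undo the matrices with indices at least $t$ in Alice's output. The result is an estimate of $y$ with error $\|\hat x-x_T\|$, determined by Alice's data, $\mathcal F_R$ and $V$. Projecting $y$ onto its span gives
$$\mathbb E(1-\|\Sigma_R\|)\le\mathbb E\min\{1,\|\hat x-x_T\|^2\}\le0.41.$$
Since $d$ is large, (10) yields $\mathbb E\mathcal D\ge d/2040$. As $\mathcal D\le dL$, we have $\mathcal D\ge d/5000$ with probability at least $c/L$.

**Step 3: contradiction.** By (8) and Markov's inequality, for small $c_0$ the event
$$\{\mathcal D\ge d/5000,\ U\in\mathcal S\}$$
has probability at least $c/L$. If $U$ were Haar distributed and independent of $\mathcal F_R$, Lemma 1 would bound its probability by $\exp(-cd^2/L^2)$. By (3), $I(U;\mathcal F_R)\ge cd^2/L^3$, with $c$ independent of $c_0$. This contradicts (6). ∎

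### B. Lower Bound for the Wasserstein Barycenter Problem

We first encode linear equations by histograms. Consider $n_0$ real variables $\xi_v$, some of which have prescribed values $\xi_v^0\in[-1,1]$. Fix three families of *groups*, each family consisting of disjoint sets of variables.

A *test* consists of one family and a vector $\sigma\in\{0,\pm1\}^{n_0}$ supported on its groups. Its *residual* at $\xi$ is
$$\sum_g|\langle\sigma,\xi\rangle_g|,\qquad\text{where }\ \langle\sigma,\xi\rangle_g=\sum_{v\in g}\sigma_v\xi_v,$$
and $g$ ranges over that family. Each agent either holds a test or is an *anchor*.

**Lemma 2.** *There is a squared Euclidean cost on $O(n_0)$ points, depending only on the groups, for which each agent can form a histogram from its own role and the prescribed values so that the following holds.*

*Suppose that at least $\mu m/3$ agents are anchors. Suppose also that some $\xi^*\in[-1,1]^{n_0}$ has the prescribed values and has residual at most $\varepsilon n_0$ in every agent's test. Then a fixed map takes every $\varepsilon$-barycenter to a vector $\xi$ such that:*

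1. *$\|\xi\|_1\le4n_0$;*
2. *$\sum_{v\ \mathrm{prescribed}}|\xi_v-\xi_v^0|\le C\varepsilon n_0/\mu$;*
3. *the average residual over any set of at least $\mu m/6$ test holders is at most $C\varepsilon n_0/\mu$.*

*Proof.* Create *sites* $v^+,v^-$ for each variable and $g^+,g^-$ for each group. We use unnormalized masses, with total $Z=2n_0+2\sum_g|g|\le8n_0$. The intended barycenter has masses $1\pm\xi_v^*$ at $v^\pm$ and $|g|$ at each of $g^\pm$.

A *port* is a single site, a pair $\{v^+,v^-\}$, or one of the four pairs $\{v^\pm,g^\pm\}$ with $v\in g$. There are $O(n_0)$ ports. A test holder places the following masses on ports:

- mass $2$ on $\{v^+,v^-\}$ if $\sigma_v=0$;
- mass $2$ on each of $\{v^{\sigma_v},g^+\}$ and $\{v^{-\sigma_v},g^-\}$ if $\sigma_v\ne0$, where $g$ is the group containing $v$ in the test's family;
- mass $|g|-k_g$ on each of $\{g^+\}$ and $\{g^-\}$.

Here $k_g$ counts the nonzero entries of $\sigma$ in $g$ if $g$ belongs to the test's family, and is zero otherwise. An anchor follows the same rule with $\sigma=0$. For each prescribed variable, however, it puts masses $1\pm\xi_v^0$ on $\{v^\pm\}$ instead of using the pair.

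**The geometry.** Place site $a$ at $(e_a,0)$. Place two copies of port $b$ at $(\sum_{a\in b}e_a,\pm3)$. Agent $i$ uses the copies of height $3(-1)^i$. All squared distances are at most $40$, and we divide them by $40$ to obtain $M$.

Moving barycenter mass from a port to a site does not increase $f$. Before scaling, the horizontal cost increases by at most $3$ per unit of mass. The vertical cost, averaged over agents, falls from at least $12$ to $9$. We may therefore assume that the barycenter $p$ is supported on sites.

The squared distance from site $a$ to port $b$ is $8+|b|+2\cdot1[a\notin b]$. Let $w_i(p)$ be the least mass that agent $i$ must transport between pairs with $a\notin b$. Then
$$f=\text{const}+\frac1{20Zm}\sum_iw_i.$$

**The intended barycenter.** Serve each site $v^\pm$ from its port. The mass left for $g^\pm$ is $|g|\mp\langle\sigma,\xi^*\rangle_g$ if $g$ is in the test's family, and $|g|$ otherwise. So $w_i$ is at most the residual for a test holder, and is zero for an anchor. Every $\varepsilon$-barycenter therefore satisfies $\sum_iw_i\le C\varepsilon n_0m$.

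**Decoding.** Put $\xi_v=(p(v^+)-p(v^-))/2$, which gives the first claim. The ports used by an agent connect the sites into clusters. The number $2w_i$ is at least the sum, over clusters, of the absolute difference between site mass and port mass.

For an anchor, whose value we call $w_0$, this gives
$$\sum_{v\ \mathrm{prescribed}}|\xi_v-\xi_v^0|+\frac12\sum_g|p(g^+)-p(g^-)|\le w_0\le\frac{C\varepsilon n_0}\mu.$$
For a test holder, the clusters of $g^+$ and $g^-$ have equal port masses. Their site masses differ by $2\langle\sigma,\xi\rangle_g+p(g^+)-p(g^-)$. Its residual is thus at most $w_i+w_0$, and the other two claims follow. ∎

The next theorem applies to every graph.

**Theorem 2.** *Let $A_1,A_2$ be disjoint sets of at least $\mu m$ agents each, at distance $\ell$ from each other. Let $\beta$ be the number of edges leaving $A_1$ plus the number leaving $A_2$. For every $n$ and $0<\varepsilon<1$, there is a squared Euclidean cost on $n$ points for which the number $N$ of rounds of any protocol satisfies*
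$$N+\ell\ \ge\ \frac c{\ln^7(mn/\varepsilon)}\min\Big\{\frac{\mu m}{\beta B},\ \Big(\frac{\mu^2\ell^2}{\beta B\varepsilon^2}\Big)^{1/3},\ \Big(\frac{n\ell}{\beta B}\Big)^{1/2}\Big\}.$$

*Proof.* Let $N\ge0$ be the largest integer violating the bound. If there is none, there is nothing to prove. It suffices to rule out $N$ rounds. Set
$$\Lambda=\lceil C\ln(mn/\varepsilon)\rceil,\qquad T=\lceil C\Lambda^4(N+\ell)/\ell\rceil,\qquad d=\lceil C\Lambda^5(N+\ell)\beta B\rceil .$$
If the constant in the theorem is small enough, then
$$600d\le\mu m,\qquad CTd\Lambda\le n,\qquad C\varepsilon T\sqrt d\,\Lambda^4\le\mu,\tag{11}$$
where the constants $C$ in (11) can be made as large as needed. Also $L\le\Lambda$ and $2^{-\Lambda}\le\varepsilon$.

**The variables.** Take $h$ independent instances of the problem in Section III-A, with $x_0=\mathbf 1/\sqrt d$. In each, put $Q_{2t-1}=U_t$ and $Q_{2t}=V_t$, and define
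$$z_0=\mathbf 1/\Lambda,\qquad z_j=Q_jz_{j-1}\quad(1\le j\le2T).$$
For each coordinate $z$ of each $z_j$, create variables $\xi_0,\dots,\xi_{\Lambda+1}$ with intended values $\xi_l^*=2^{-\min(l,\Lambda)}z$. Prescribe $\xi_0=1/\Lambda$ for the coordinates of $z_0$.

Thus $n_0=\Theta(hTd\Lambda)$. Choose the largest $h$ for which Lemma 2 uses at most $n$ points, and pad with repeated points. By (11), $h\ge1$, and so $n=\Theta(hTd\Lambda)$.

**The tests.** The first family has one group for each coordinate. For $0\le l\le\Lambda$, the $l$-th *digit test* checks the equation $\xi_l=\sum_{l'>l}\xi_{l'}$ in every group. The intended values pass these tests exactly.

The second family groups together all variables of $z_{j-1}$ and $z_j$, for each odd $j$ and each instance. The third family does the same for even $j$. Fix $100d$ sign vectors $\gamma$ such that
$$\operatorname{avg}_\gamma|\langle\gamma,v\rangle|\ge0.3\|v\|\qquad\text{for all }v\in\mathbb R^d.\tag{12}$$
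Such vectors exist. For random signs and unit $v$, Khintchine's inequality gives mean at least $1/\sqrt2$. Symmetrization and contraction bound the expected uniform deviation by $4\sqrt{d/(100d)}$.

For each $\gamma$ and each parity, one *link test* checks the equations
$$\Lambda^{-1}\langle\gamma,z_j-Q_jz_{j-1}\rangle=0$$
for all $j$ of that parity and all instances. To obtain a test, clip each coefficient to $[-1,1]$. Approximate it within $2^{-\Lambda}$ by $\sum_{l=0}^\Lambda\sigma_l2^{-l}$ with $\sigma_l\in\{0,\pm1\}$, and use $\sigma_l$ as the coefficient of $\xi_l$.

By (2) and a union bound, with probability at least $0.995$ no coefficient is clipped and all coordinates of all $z_j$ lie in $[-1,1]$. The intended values then have residual at most $\varepsilon n_0$ in every test.

Give the odd link tests and the digit tests to agents in $A_1$. Give the even link tests to agents in $A_2$. For each of these three kinds, use between $\mu m/6$ and $\mu m/3$ agents, with equal multiplicity for the tests of that kind. All other agents are anchors. Alice can form the inputs of $A_1$, Bob can form those of $A_2$, and the remaining inputs are public.

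**A barycenter solves most instances.** Apply Lemma 2 and put $\Xi=\varepsilon n_0/\mu$. Let $\hat z_j$ consist of the decoded variables $\xi_0$ belonging to $z_j$.

If $e_l$ is the signed error of the $l$-th digit equation at one coordinate, then $\xi_l-2\xi_{l+1}=e_l-e_{l+1}$ for $l<\Lambda$. Therefore
$$\sum_{l\le\Lambda}|\xi_l-2^{-l}\xi_0|\le2\sum_l|e_l|.$$
Summed over all coordinates, this is at most $C\Lambda\Xi$. Rounding the coefficients changes each link residual by at most $2^{-\Lambda}\|\xi\|_1\le4\Xi$. Lemma 2 and (12) now give
$$\sum_{\text{instances}}\Big(\|\hat z_0-z_0\|+\sum_j\|\hat z_j-Q_j\hat z_{j-1}\|\Big)\le C\Lambda^2\Xi .$$
By orthogonality, each bracket bounds $\|\hat z_{2T}-z_{2T}\|$. By (11), the right side is at most $10^{-3}h\sqrt d/\Lambda$. So $\Lambda\hat z_{2T}/\sqrt d$ is within $0.1$ of $x_T$ in at least $99\%$ of the instances.

**Simulation.** Fix the protocol's randomness so that it succeeds with probability at least $2/3$ over the matrices. Divide time into blocks of $\ell$ rounds. The messages leaving $A_1$ during a block depend only on Alice's data and on messages that left $A_2$ in earlier blocks. The symmetric statement holds for $A_2$. Alice and Bob can thus simulate the protocol with $R=\lceil N/\ell\rceil$ exchanges and at most $N\beta Bn$ bits.

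Alice's success probability, averaged over instances, is at least $0.65$. At least $h/8$ instances therefore have success probability at least $0.6$. Since the instances are independent, the transcript reveals at most
$$8N\beta Bn/h\le CN\beta BTd\Lambda<c_0Td^2/L^4$$
information about one of these. Regard the other instances as private randomness. We also have $R<c_0T/L^4$ and $d\ge L^2/c_0$, which contradicts Theorem 1. ∎

### C. Algorithm and Main Results

Fix a breadth-first spanning tree. Each agent first rounds its histogram to $O(n\log(n/\varepsilon))$ bits, changing $f$ by at most $\varepsilon/8$ uniformly. We work on
$$\mathcal X=\{p\in S_1(n):p\ge\varepsilon/(8n)\},$$
which increases the minimum by at most $\varepsilon/8$.

Let $\alpha\in(0,1]$. At iteration $k$, given $p_{k-1}$ and local vectors $y^i_{k-1}$, define
$$Y_i(p)=\arg\max_{y\in[0,1]^n}\big\{\langle p,y-\alpha y^2\rangle+2\alpha\langle p_{k-1}y^i_{k-1},y\rangle-\mathcal W^*_{q_i}(y)\big\},$$
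$$G_i(p)=Y_i(p)+\alpha Y_i(p)^2-\alpha(y^i_{k-1})^2,\qquad\bar G=\frac1m\sum_iG_i,$$
$$\Gamma(p)=\bar G(p)+20\alpha\ln(p/p_{k-1}).$$
The iteration approximates a point $p^*\in\mathcal X$ satisfying
$$\langle\Gamma(p^*),p-p^*\rangle\ge0\qquad\text{for all }p\in\mathcal X.\tag{13}$$

Set $\tau=\alpha/2000$, $s=\lceil20/(\alpha\tau)\rceil$, $J=\lceil C\ln(mn/(\alpha\varepsilon))\rceil$ and $K=\lceil4\alpha(20\ln n+1)/\varepsilon\rceil$.

**Algorithm 1: Barycenter computation with a stored sample**

1. Draw $J$ batches of $s$ agents, independently and uniformly. Send their histograms to the root. Set $p_0=\mathbf 1/n$ and $y_0^i=0$.
2. For $k=1,\dots,K$, set $\tilde p=p_{k-1}$ and perform steps 3 and 4.
3. For each of the $J$ batches, the root broadcasts $\tilde p$ and obtains $\bar G(\tilde p)$ by summation along the tree. Starting from $p=\tilde p$, it performs, for each agent $i$ in the batch,
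$$\hat\Gamma=G_i(p)-G_i(\tilde p)+\bar G(\tilde p)+20\alpha\ln(p/p_{k-1}),$$
$$p\leftarrow\arg\min_{p'\in\mathcal X}\{\tau\langle\hat\Gamma,p'\rangle+\mathrm{KL}(p'\|p)\}.$$
It then chooses the new $\tilde p$ uniformly among the $s$ points from which a step was taken.
4. Using a fresh public random shift of a fine cubic grid, the root broadcasts the cell containing $\tilde p$. Let $p_k$ be a designated point of $\mathcal X$ in that cell. Each agent sets $y^i_k=Y_i(p_k)$.
5. All agents output $\bar p=\frac1K\sum_{k=1}^Kp_k$.

The root can evaluate $G_i$ for a sampled agent without communication, since it knows $q_i$ and $p_0,\dots,p_{k-1}$.

**Theorem 3.** *Let $B\le m$ and $\alpha=(\varepsilon/(DB))^{1/3}$. On every graph of diameter $D$ and for every cost matrix, Algorithm 1 outputs an $\varepsilon$-barycenter with probability at least $2/3$ in*
$$\widetilde O\big(D+(D^2/(B\varepsilon^2))^{1/3}\big)$$
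*rounds.*

*Proof.* **Monotonicity.** Let $y=Y_i(p)$ and $y'=Y_i(p')$. Adding their optimality conditions gives
$$\langle p-p',y-y'\rangle\ge\alpha\langle p+p',(y-y')^2\rangle+\alpha\langle p-p',y^2-y'^2\rangle.$$
It follows that $G_i$ and $\Gamma$ are bounded and Lipschitz on $\mathcal X$, with constants polynomial in $n/(\alpha\varepsilon)$. By continuity, (13) has a solution.

Now use $|y^2-y'^2|\le2|y-y'|$, Young's inequality, and
$$\sum_a\frac{(p_a-p'_a)^2}{p_a+p'_a}\le2\|\sqrt p-\sqrt{p'}\|^2\le2\,\mathrm{KL}(p'\|p).$$
We obtain
$$\langle p-p',G_i(p)-G_i(p')\rangle\ge\frac\alpha2\langle p+p',(y-y')^2\rangle-16\alpha\,\mathrm{KL}(p'\|p).\tag{14}$$

**The inner iteration.** Assume for now that the batches are independent of the current state. Put
$$\mathcal K(p)=\mathrm{KL}(p^*\|p),\qquad\mathcal V(p)=\frac1m\sum_i\langle p+p^*,(Y_i(p)-Y_i(p^*))^2\rangle.$$
For one step $p\mapsto p^+$, write $v=G_i(p)-G_i(\tilde p)+\bar G(\tilde p)-\bar G(p^*)$ and $\lambda=20\alpha\tau$. Then $\tau\hat\Gamma=\tau\Gamma(p^*)+\tau v+\lambda\ln(p/p^*)$. The three-point inequality and (13) give
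$$\begin{aligned}\mathcal K(p^+)&\le\mathcal K(p)-\mathrm{KL}(p^+\|p)+\tau\langle\hat\Gamma,p^*-p^+\rangle\\&\le(1-\lambda)\mathcal K(p)+\tau\langle v,p^*\rangle+\ln\langle p^{1-\lambda}(p^*)^\lambda,e^{-\tau v}\rangle\\&\le(1-\lambda)\big(\mathcal K(p)-\tau\langle p-p^*,v\rangle\big)+\tau^2\langle p+p^*,v^2\rangle.\end{aligned}$$
The last line uses the arithmetic–geometric mean inequality and $\|\tau v\|_\infty\le1$.

We have $\mathbb Ev=\bar G(p)-\bar G(p^*)$. Entrywise, $|G_i(p)-G_i(p')|\le3|Y_i(p)-Y_i(p')|$ and $p\le2p^*+2(\sqrt p-\sqrt{p^*})^2$. Consequently,
$$\mathbb E\langle p+p^*,v^2\rangle\le18\mathcal V(p)+54\mathcal V(\tilde p)+36\mathcal K(p).$$
Together with (14), this yields
$$\mathbb E\mathcal K(p^+)\le\mathcal K(p)-\frac{\alpha\tau}5(\mathcal K+\mathcal V)(p)+\frac{\alpha\tau}{20}\mathcal V(\tilde p).$$

Summing over one batch shows that the expected value of $(\mathcal K+\mathcal V)(\tilde p)$ shrinks by a factor of four. An entrywise error $\zeta$ in $\bar G(\tilde p)$ adds at most $10\zeta/\alpha$ per batch. Initially, $\mathcal K+\mathcal V\le\ln(8n/\varepsilon)+2$. By the inequalities of Markov and Pinsker, $J$ batches approximate $p^*$ to any prescribed inverse polynomial accuracy and failure probability. Logarithmically many bits per transmitted number suffice.

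**Reusing the batches.** Consider an ideal run that rounds an exact solution $p^*$ in step 4. Its states depend on the grid shifts but not on the batches. The preceding analysis therefore applies at every ideal state.

Choose an inverse polynomial grid width $\delta$ so small that every ideal iterate satisfies
$$\langle\Gamma(p_k),p_k-p\rangle\le\varepsilon/4\qquad\text{for all }p\in\mathcal X.\tag{15}$$
A fresh shift separates $\tilde p$ from $p^*$ with probability at most $\|\tilde p-p^*\|_1/\delta$. With sufficient inner accuracy, a union bound over $k$ shows that the actual and ideal runs coincide with probability at least $2/3$.

**The outer iteration.** The function $r(p,y)=\langle p,y^2\rangle+20\langle p,\ln p\rangle$ is convex on $\mathcal X\times[0,1]^n$, as its $2\times2$ Hessian blocks show. Let $D_r$ be its Bregman divergence, and put $\mathcal L_i(p,y)=\langle p,y\rangle-\mathcal W^*_{q_i}(y)$.

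Fix $z^i=(p,y^i)$ in this domain, and write $z^i_k=(p_k,y^i_k)$. Inequality (15) and the optimality of $y^i_k$ give
$$\begin{aligned}\frac1m\sum_i\big[\mathcal L_i(p_k,y^i)-\mathcal L_i(p,y^i_k)\big]&\le\frac\alpha m\sum_i\langle\nabla r(z^i_k)-\nabla r(z^i_{k-1}),z^i-z^i_k\rangle+\frac\varepsilon4\\&\le\frac\alpha m\sum_i\big[D_r(z^i,z^i_{k-1})-D_r(z^i,z^i_k)\big]+\frac\varepsilon4.\end{aligned}$$
Sum over $k$, use $D_r(z^i,z_0^i)\le20\ln n+1$, and maximize over the $y^i$ using (1). This gives $f(\bar p)-f(p)\le\varepsilon/2$ for all $p\in\mathcal X$. Including the two initial approximations, the error is less than $\varepsilon$.

**Rounds.** Pipelining the sampled histograms takes $\widetilde O(D+\alpha^{-2}/B)$ rounds. The $O(KJ)$ broadcasts and sums take $\widetilde O(D+D\alpha/\varepsilon)$ rounds. Substituting $\alpha$ completes the proof. ∎

We can now state the main result.

**Theorem 4.** *Let $3\le D<m$, $B\ge1$, $0<\varepsilon\le1/20$ and $n\ge\varepsilon^{-2}$. Then*
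$$N^*(m,D,B,n,\varepsilon)=\widetilde\Theta\Big(D+\min\Big\{\frac mB,\ \Big(\frac{D^2}{B\varepsilon^2}\Big)^{1/3}\Big\}\Big).$$
*The lower bound holds for squared Euclidean costs on a tree network.*

*Proof.* Sending all rounded histograms to the root and broadcasting the answer takes $\widetilde O(D+m/B)$ rounds. Together with Theorem 3, this gives the upper bound.

For the lower bound, take a path with nodes $0,\dots,D$. Attach the remaining agents as leaves to nodes $1$ and $D-1$, as evenly as possible. Let $A_1$ consist of nodes $0,\dots,\lfloor D/3\rfloor$ and their leaves, and define $A_2$ symmetrically. We may take $\mu=1/4$, and we have $\beta=2$ and $\ell\ge D/3$.

First, $N^*\ge\ell$. Use two support locations at distance one. Split the agents outside $A_2$ as evenly as possible between the two point masses, and give all of $A_2$ the same point mass. Then $f$ is affine, with slope of magnitude at least $(|A_2|-1)/m\ge1/8$. An $\varepsilon$-barycenter therefore reveals which point mass $A_2$ holds. No agent of $A_1$ can learn this in fewer than $\ell$ rounds.

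Put $N_1=(D^2/(B\varepsilon^2))^{1/3}$. If $N_1\le D$, we are done. Otherwise $nD/B\ge N_1^3/D\ge N_1^2$, and Theorem 2 gives
$$2N^*\ge N^*+\ell\ge\widetilde\Omega(\min\{m/B,N_1\}).\qquad∎$$

## IV. Discussion and Conclusions

Theorem 4 identifies the worst-case number of rounds needed for a WB on a large support. The lower bound also applies to the entropic problem of [1] when the regularization parameter is at most $\varepsilon/\ln n$, since the objective then changes by at most $2\varepsilon$.

Theorem 1 has a consequence beyond optimal transport. The least squares objective $\|z_0-x_0\|^2+\sum_j\|z_j-Q_jz_{j-1}\|^2$ has condition number $\kappa=\Theta(T^2)$. Any point with value at most $1/(100(2T+1))$ determines $x_T$ within $0.1$. Two parties therefore need $\sqrt\kappa$ rounds, up to logarithmic factors, unless they communicate nearly as many bits as the data have nonzero entries.

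Several cases remain open. Our hard point sets have high dimension, so planar images may admit faster protocols. We have not settled the range $n<\varepsilon^{-2}$ or the logarithmic factors, and we have not optimized local computation. Finally, Theorem 2 applies to every graph, but we prove tightness only for the worst graph of each size and diameter.
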